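# Optimal Clique Expansions of Submodular Hyperedges

Claude

*Autonomous unpublished manuscript*

## Abstract

Many hypergraph learning methods begin by replacing each hyperedge with a weighted clique. For hyperedges with symmetric submodular splitting costs, Li and Milenkovic (2017) proposed a linear formula for the clique weights. They proved that it is feasible and min-max optimal among linear formulas on up to seven vertices, and conjectured the same for every size. We prove this conjecture and compute the optimal distortion exactly. On $n$ vertices it is $(1+o(1))2^n/(\pi n)$. The exponential loss comes from linear compression of the costs, whatever the target model. Up to polynomial factors, $d$ linear measurements allow distortion $2^n/d$, or $\sqrt{2^n/d}$ with randomization, and no better. Finally, we show that the optimal distortion of unrestricted clique expansions is $(1/4+o(1))n$, where the best previous upper bound was $n-1$. The classical all-or-nothing cost is therefore asymptotically the hardest submodular cost to model by a graph.

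## 1 Introduction

Co-authorship records, network motifs and groups of points on a common subspace all relate more than two objects at once. Hypergraphs describe such data directly, but spectral clustering, label propagation and graph convolution are designed for pairs. The usual bridge is the *clique expansion*, which spreads each hyperedge over the pairs it contains [1, 8, 18]. Its *distortion* is the largest factor by which it changes a cut, and this factor enters the resulting clustering guarantees.

In the classical model, every way of splitting a hyperedge has the same cost. Li and Milenkovic [13] let the cost depend on the split, and posed the problem of finding the clique of least distortion. For submodular costs they gave an explicit expansion that is linear in the costs. For hyperedges of sizes $2,\dots,7$, they proved that it never underestimates a cut, that its distortions are $1,1,\frac32,2,4,6$, and that no linear formula does better. They conjectured that feasibility and optimality hold for all sizes. To our knowledge, this has remained open. Without linearity, the optimal distortion was known only to within a factor of four [7].

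In this paper, we settle the linear problem exactly and the unrestricted problem asymptotically. Our results are the following.

- We prove the conjecture of Li and Milenkovic, even against competitors with negative edge weights, and give the optimal distortion in closed form (Theorem 1).
- We determine, up to polynomial factors, the trade-off between size and distortion for arbitrary linear summaries of a hyperedge, both deterministic and randomized (Theorems 2 and 3).
- We prove that every symmetric submodular cost has a nonnegative clique expansion with distortion $(1/4+o(1))n$. The constant $1/4$ is optimal (Theorem 4).

**Organization.** Sec 2 reviews earlier results and Sec 3 defines the problem. Sec 4 states the theorems and outlines the arguments. Complete proofs are in the appendix.

## 2 Related Works

**Hyperedge models.** Three ways of handling a hyperedge are relevant here.

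- **Clique expansions.** Agarwal et al. [1] showed that many hypergraph Laplacians, including that of Zhou et al. [18], reduce to clique or star expansions. The closest work to ours is [13], to which the formula (2) below and the min-max question are due.
- **Gadgets.** Auxiliary vertices make it possible to represent every cardinality-based submodular cost exactly [17]. This fails for some other submodular costs [19].
- **Nonlinear Laplacians.** These avoid the reduction to a graph, at the price of a nonlinear eigenvalue problem [14].

**Approximation of submodular functions.** Goemans et al. [9] and Balcan and Harvey [3] studied succinct approximation and learning of submodular functions. Devanur et al. [7] used Gomory–Hu trees to approximate any symmetric submodular function by a graph cut function within $n-1$. They also showed that linear growth is necessary. Beideman et al. [5] proved lower bounds for approximation by hypergraph cut functions. These works allow nonlinear dependence on the function being approximated.

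**Linear sketches.** The quadratic trade-off in Theorem 3 parallels the known one for estimating an $\ell_\infty$ norm [4]. We use the Gaussian noise-and-spike method from that literature [2, 15]. The additional issue here is to keep the hard instances submodular.

## 3 Preliminaries

### 3.1 Submodular hyperedges

Fix a hyperedge $V$ with $n=|V|\ge2$. Let $\mathcal W_n$ be the space of functions $w:2^V\to\mathbb R$ with $w(\emptyset)=0$ and $w(S)=w(V\setminus S)$. Its dimension is $N=2^{n-1}-1$. For distinct $i,j$ and $T\subseteq V\setminus\{i,j\}$, put
$$\Delta_{ij}w(T)=w(T\cup\{i\})+w(T\cup\{j\})-w(T)-w(T\cup\{i,j\}).$$
The function $w$ is submodular exactly when all these numbers are nonnegative. We write $\mathcal S_n$ for the cone of submodular members of $\mathcal W_n$, and call them *costs*. Costs are nonnegative. We abbreviate $w(\{v\})$ to $w(v)$.

For edge weights $g$, let $\operatorname{cut}_g(S)=\sum_{i\in S,j\notin S}g_{ij}$. The unit clique on $X\subseteq V$ has cut function $\kappa_X(S)=|S\cap X|\,|X\setminus S|$. Note that $\Delta_{ij}\kappa_X=2$ if $i,j\in X$, and $\Delta_{ij}\kappa_X=0$ otherwise.

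### 3.2 Hyperedge projection

A rule $w\mapsto\widehat w$ has *distortion* at most $\beta$ if
$$w(S)\le\widehat w(S)\le\beta\,w(S)\qquad\text{for all }w\in\mathcal S_n,\ S\subseteq V.\tag{1}$$
Summing (1) over hyperedges gives the same guarantee for every cut of a hypergraph.

**Definition 1.**

- A *clique expansion* has $\widehat w=\operatorname{cut}_{F(w)}$, where $F(w)$ assigns real weights to the pairs in $V$. It is *linear* if $F$ is linear.
- A *linear sketch of dimension $d$* computes $\widehat w$ by an arbitrary decoder from $\Lambda w$, where $\Lambda:\mathcal W_n\to\mathbb R^d$ is linear.
- A *linear gadget* is a fixed graph on $V$ and auxiliary vertices, whose edge weights are linear in $w$ and nonnegative on $\mathcal S_n$. Here $\widehat w(S)$ is the minimum cut separating $S$ from $V\setminus S$.

A linear gadget with $d$ edges is a linear sketch of dimension $d$. In our notation, the expansion of Li and Milenkovic is
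$$(\Pi w)_{ij}=\sum_{T\subseteq V\setminus\{i,j\}}\frac{\Delta_{ij}w(T)}{2(|T|+1)(n-1-|T|)}.\tag{2}$$

## 4 Distortion of Hyperedge Projections

### 4.1 The analytical framework

For disjoint sets $X,X',R$, let
$$I(X;X'\mid R)=w(R\cup X)+w(R\cup X')-w(R)-w(R\cup X\cup X').$$
In particular, $I(A;V\setminus A\mid\emptyset)=2w(A)$. The results on linear rules rest on the chain rule familiar from mutual information. For any orderings of $X$ and $X'$, telescoping gives
$$I(X;X'\mid R)=\sum_{i\in X,\,j\in X'}\Delta_{ij}w(R\cup X_{<i}\cup X'_{<j}).\tag{3}$$
If $w\in\mathcal S_n$ and $Z\supseteq X$, $Z'\supseteq X'$ are disjoint, then
$$0\le I(X;X'\mid R)\le I\big(Z;Z'\mid R\setminus(Z\cup Z')\big).\tag{4}$$
To see this, order $Z$ with $R\cap Z$ first and $X$ next, and order $Z'$ likewise. The expansion (3) of the right side then contains every term of the middle expression.

The result on unrestricted rules uses uncrossing along a Gomory–Hu tree. The facts needed for it are collected in Appendix A.

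### 4.2 Linear clique expansions

Fix a cut $V=A\sqcup B$ with $|A|=p+1$ and $|B|=q+1$, where $p,q\ge0$. A triple $(i,j,T)$ with $i\in A$, $j\in B$ and $i,j\notin T$ has *type* $(a,b)$ if $|T\cap A|=a$ and $|T\cap B|=b$. Let $J_{ab}(w)$ be the average of $\Delta_{ij}w(T)$ over the triples of this type, and put
$$r_{pq}(a,b)=\frac{(p+1)(q+1)\binom pa\binom qb}{(a+b+1)(n-1-a-b)}.$$
The first lemma shows that the distortion of a cut is a weighted average of these numbers.

**Lemma 1.** *For every $w\in\mathcal W_n$,*
$$2w(A)=\sum_{a,b}J_{ab}(w),\qquad 2\operatorname{cut}_{\Pi w}(A)=\sum_{a,b}r_{pq}(a,b)J_{ab}(w).$$
*Every $r_{pq}(a,b)$ is at least $1$. For each $(a,b)$, some $w\in\mathcal S_n$ has $w(A)=1$ and $\operatorname{cut}_{\Pi w}(A)=r_{pq}(a,b)$.*

The second lemma shows that $\Pi$ is minimal edge by edge.

**Lemma 2.** *Let $F$ be a linear clique expansion of finite distortion that commutes with permutations of $V$. Then $(Fw)_{ij}\ge(\Pi w)_{ij}$ for all $w\in\mathcal S_n$ and all $i\ne j$.*

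**Theorem 1.** *Let $\gamma_t=\prod_{i=1}^t\frac{2i+1}{2i}$ and $h=\lfloor n/2\rfloor-1$. For every $n\ge2$, the expansion $\Pi$ has distortion exactly*
$$\beta_n=\frac{2^{n-2}\,\gamma_{\lfloor h/2\rfloor}\,\gamma_{\lceil h/2\rceil}}{\lfloor n^2/4\rfloor}=(1+o(1))\frac{2^n}{\pi n}.$$
*No linear clique expansion has smaller distortion.*

*Proof sketch.* By Lemma 1, the distortion of $\Pi$ is the largest $r_{pq}(a,b)$. Any competitor can be averaged over permutations and then compared with $\Pi$ by Lemma 2.

The first six values below agree with those found in [13].

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 20 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\beta_n$ | 1 | 1 | 1.5 | 2 | 4 | 6 | 11.25 | 18 | 36 | 60 | 17463.6 |

**Remark 1.** Projecting onto an ordinary hypergraph on $V$ does not help. Suppose that a hyperedge $e$ with $|e|\ge3$ receives a weight $y_e(w)$ that is linear and nonnegative on $\mathcal S_n$. Testing (1) on a singleton in $e\setminus\{i,j\}$ gives $y_e(\kappa_{\{i,j\}})=0$, so $y_e(\kappa_V)=0$. Since $\kappa_V$ is interior to $\mathcal S_n$, it follows that $y_e\equiv0$.

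### 4.3 Linear gadgets and sketches

We next allow auxiliary vertices and arbitrary decoders. The obstruction is that every small sketch misses an almost isolated change in some cut value.

**Lemma 3.** *If $1\le d<N$, every subspace of $\mathbb R^N$ of codimension at most $d$ contains a vector with one coordinate equal to $1$ and all others at most $d/(N-d)$ in absolute value.*

**Theorem 2.** *Every linear sketch of dimension $d\ge1$ has distortion at least*
$$\frac{2^n-2}{n^2d}.$$
*Conversely, for each integer $2\le s\le n$, there is a linear gadget with $\binom n2 2^{s-2}$ edges and distortion at most $\lfloor n^2/4\rfloor\,2^{n-s}$.*

*Proof sketch.* A spike at the cut $(A,B)$ becomes submodular after adding cliques inside $A$ and inside $B$. These cliques cost nothing at that cut, so Lemma 3 gives two costs with equal sketches and very different values at $A$. The gadget replaces each clique edge by a path.

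A *randomized* linear sketch has distortion at most $\beta$ if, for each fixed $w$, the inequalities (1) hold for all $S$ with probability at least $2/3$.

**Theorem 3.** *Every randomized linear sketch of dimension $d\ge1$ has distortion at least $\sqrt{N/d}\,/(12n^{5/2})$. For each integer $2\le s\le n$, dimension $O(n^32^s)$ suffices for distortion $n^22^{(n-s)/2}$.*

### 4.4 Unrestricted clique expansions

Let $\beta_n^*$ be the least distortion of an arbitrary clique expansion. Equivalently, it is the largest optimal value, over all costs, of the projection problem in [13]. To bound it, we first show that a bounded cost has few clusters of expensive elements.

For a cost $f$ and $\ell>0$, call two elements *$\ell$-linked* if no set $U$ with $f(U)<\ell$ separates them. This is an equivalence relation.

**Lemma 4.** *Let $f$ be a cost on $\Omega$ and let $X\subseteq\Omega$. Suppose that $f(S)\le M$ for all $S\subseteq X$, and that $f(v)\ge\ell+1$ for all $v\in X$. Then $X$ meets at most $2M+1$ classes of $\ell$-linked elements.*

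The next lemma obtains the constant $1/4$ on a bounded range of cut values.

**Lemma 5.** *There is an absolute constant $C\ge1$ such that, for each integer $L\ge2$, the following holds for some $m_0\le2^{2^{O(L^{11})}}$. Let $f$ be a cost on a set $\Omega$ of size $m\ge m_0$, with $\sum_vf(v)\le2Lm$. Let $o\in Y\subseteq\Omega$, and suppose that $f(v)\le1$ for $v\notin Y$. Then there is a nonnegatively weighted graph $g$ on $Y$ such that*

1. *$\operatorname{cut}_g(A)\ge f(A)$ for all $A\subseteq Y\setminus\{o\}$;*
2. *the total weight of $g$ is at most $CLm$;*
3. *$\operatorname{cut}_g(U\cap Y)\le\frac{|Y|}4f(U)+Cm$ for all $U\subseteq\Omega$ with $f(U)\le L$.*

*Proof sketch.* We split $\Omega$ along cheap cuts. The parts that stay large are barely divided by any cheap cut, so a crude expansion suffices for them. The small parts are refined into atoms that cheap cuts rarely divide. In most small parts, $f$ is bounded on all unions of atoms. Lemma 4 then arranges these atoms into few groups, and a clique of unit degree on a large group $G$ has maximum cut about $|G|/4$.

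**Theorem 4.** *As $n\to\infty$,*
$$\frac n4\le\beta_n^*\le\frac n4+O\!\left(\frac{n}{\log\log\log n}\right).$$
*The upper bound is attained with nonnegative edge weights.*

*Proof sketch.* The lower bound is the standard all-or-nothing example (see [7]). For the upper bound, we divide the weights of a Gomory–Hu tree into geometric ranges and apply Lemma 5 in each range. Averaging over shifts of the ranges makes the additive errors negligible.

**Remark 2.** The construction only serves to prove existence. The best clique for a given cost is the solution of the linear program given by (1), so Theorem 4 is a guarantee for that program.

### 4.5 Discussion

The table compares the four settings. The two middle rows are tight up to factors polynomial in $n$, once $d\le N$ exceeds a sufficiently large constant times $n^3$.

| Rule | Previous result | Optimal distortion |
|---|---|---|
| Linear clique expansion | exact for $n\le7$ [13] | exactly $\beta_n\sim2^n/(\pi n)$ |
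| Linear gadget or sketch of size $d$ | – | $2^n/d$ |
| Randomized linear sketch of size $d$ | – | $\sqrt{2^n/d}$ |
| Unrestricted clique expansion | $\Omega(n)$ and at most $n-1$ [7] | $(1/4+o(1))n$ |

A clique has enough parameters to approximate any cost within a linear factor. Finding those parameters requires either nonlinear access to the costs, adaptivity, or exponentially many linear measurements.

## 5 Conclusion and Further Discussions

We proved that the expansion of Li and Milenkovic is feasible and optimal among linear formulas for every hyperedge size. Its distortion is exponential, as is that of every linear sketch of polynomial size. Without linearity, general submodular costs are asymptotically no harder than the all-or-nothing cost.

**Future works.** We have not determined the polynomial factors in Theorems 2 and 3, or the second-order term in Theorem 4. It also remains open whether distortion $(1/4+o(1))n$ can be reached with polynomially many adaptive evaluations of the cost.

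# Appendix

## A Standard Facts on Symmetric Submodular Functions

Let $w$ be a cost. Contracting the blocks of a partition, that is, restricting $w$ to unions of blocks, gives another cost.

**Subadditivity.** The values of $w$ at $S\cup S'$, $S\cap S'$ and $S\triangle S'$ are each at most $w(S)+w(S')$. For the last of these, submodularity applied to $S$ and $V\setminus S'$ gives $w(S\setminus S')+w(S'\setminus S)\le w(S)+w(S')$. We also have
$$w(Q\cap U)+w(Q\setminus U)\le w(Q)+2w(U).\tag{5}$$
This follows from submodularity and $w(Q\setminus U)\le w(Q\cup U)+w(U)$.

**Gomory–Hu trees** ([11]; see [10, 16] for symmetric submodular functions). There is a tree $\Gamma$ on $V$ with the following property. For each edge $e=uv$, either component of $\Gamma-e$ minimizes $w$ among the sets separating $u$ from $v$. Call this minimum $\lambda_e$.

It follows that the $\ell$-linked classes are the components of the forest $\{e:\lambda_e\ge\ell\}$. Up to complementation, every set $S$ is the symmetric difference of one side of each tree edge that it cuts. Hence
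$$w(S)\le\sum_{e\text{ cut by }S}\lambda_e.\tag{6}$$
We always root $\Gamma$. The *top* of a class is its vertex nearest to the root.

**Uncrossing.** Take sets $R_1,\dots,R_t$ with marked elements $v_i\in R_i$, and a set $U_0=U$. Let $H_i$ consist of the elements of $R_i$ on the same side of $U_{i-1}$ as $v_i$. Obtain $U_i$ by moving all of $R_i$ to that side. Submodularity, applied to $U_{i-1}$ or its complement, gives $w(U_i)+w(H_i)\le w(U_{i-1})+w(R_i)$. Summing over $i$,
$$w(U_t)+\sum_i\big(w(H_i)-w(R_i)\big)\le w(U).\tag{7}$$
For pairwise disjoint $R_i$, this implies
$$\sum_i\big(w(R_i\cap U)-w(R_i)\big)^+\le w(U).\tag{8}$$
Indeed, keep only the indices with a positive term, and mark an element of each $R_i\cap U$.

## B Proofs

### B.1 Proof of Lemma 1

Apply (3) to independent uniformly random orderings of $A$ and $B$. The term in position $(a+1,b+1)$ has expectation $J_{ab}(w)$, which gives the first identity. There are $(p+1)(q+1)\binom pa\binom qb$ triples of type $(a,b)$, so (2) gives the second.

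Put $a'=p-a$ and $b'=q-b$, so that $n-1-a-b=a'+b'+1$. We have $(p+1)\binom pa\ge(a+1)(a'+1)$. This is an equality for $a\in\{0,p\}$, and otherwise follows from $\binom pa\ge p\ge a+1$. The same holds for $q$ and $b$. Since $(a+1)(b+1)\ge a+b+1$ and $(a'+1)(b'+1)\ge a'+b'+1$, we get $r_{pq}(a,b)\ge1$.

For the last claim, define
$$u(S)=\mathbf 1\{|S\cap A|>a\}\,\mathbf 1\{|S\cap B|\le b\},\qquad w_{ab}(S)=u(S)+u(V\setminus S)+2\kappa_A(S)+2\kappa_B(S).$$
Then $w_{ab}\in\mathcal W_n$ and $w_{ab}(A)=1$. If $i,j$ lie on the same side, each of the two indicator terms contributes at least $-2$ to $\Delta_{ij}w_{ab}$, and the cliques contribute $4$. If $i\in A$ and $j\in B$, the product form of $u$ gives
$$\Delta_{ij}w_{ab}(T)=\mathbf 1\{\text{type }(a,b)\}+\mathbf 1\{\text{type }(a',b')\}.\tag{9}$$
Thus $w_{ab}\in\mathcal S_n$. Since $r_{pq}(a,b)=r_{pq}(a',b')$, the second identity gives $\operatorname{cut}_{\Pi w_{ab}}(A)=r_{pq}(a,b)$. ∎

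### B.2 Proof of Lemma 2

Average the coefficients of $(Fw)_{ij}$ over the permutations that preserve $\{i,j\}$. We may then assume that the coefficient of $w(S)$ depends only on $|S|$ and $|S\cap\{i,j\}|$, in the same way for every pair.

Match the coefficients with $|S\cap\{i,j\}|=1$ by a combination of second differences. In what remains, replace each set containing both $i$ and $j$ by its complement. This gives
$$(Fw)_{ij}=\sum_{T\subseteq V\setminus\{i,j\}}\Big(c_{|T|}\Delta_{ij}w(T)+z_{|T|}w(T)\Big).$$
We may take $z_0=0$. We may also take $c_t=c_{n-2-t}$, because $\Delta_{ij}w(T)$ is unchanged when $T$ is complemented in $V\setminus\{i,j\}$.

**The $z_t$ vanish.** Fix a cut $(A,B)$ and $P\subset A$ with $0<|P|=a<|A|$. Let
$$v(S)=\mathbf 1\{S\cap A=P\}+\mathbf 1\{S\cap A=A\setminus P\}.$$
Both $\kappa_A$ and $v+\kappa_A$ are costs that vanish at $A$. Finite distortion and linearity therefore give $\operatorname{cut}_{Fv}(A)=0$. All second differences of $v$ across the cut are zero, so
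$$\sum_Sz_{|S|}\,|A\setminus S|\,|B\setminus S|\,v(S)=0.$$
Write $z_t=te_t$ for $t\ge1$. Taking $|B|=1$ gives $(n-1-a)z_a+az_{n-1-a}=0$, that is,
$$e_{n-1-a}=-e_a\qquad(1\le a\le n-2).\tag{10}$$
Taking $|B|=2$ gives
$$(n-2-a)(z_a+z_{a+1})+a(z_{n-2-a}+z_{n-1-a})=0.$$
By (10), this reduces to $(n-2-a)e_{a+1}=ae_a$ for $1\le a\le n-3$. So all the $e_a$ have the same sign, and (10) forces them to be zero.

**The $c_t$ are large.** For $0\le q\le n-2$, choose a cut with $|B|=q+1$ and use the cost $w_{0q}$ from B.1. By (9) and (1),
$$1\le\operatorname{cut}_{Fw_{0q}}(A)=(p+1)(q+1)(c_q+c_p)=2(q+1)(n-1-q)c_q.$$
Each $c_q$ is thus at least the corresponding coefficient in (2). The lemma follows because second differences of costs are nonnegative. ∎

### B.3 Proof of Theorem 1

By Lemma 1, $\Pi$ satisfies (1), and its distortion is the maximum of $r_{pq}(a,b)$ subject to $p+q=n-2$. If a linear $F$ satisfies (1), so does its average over all relabelings of $V$. By Lemma 2, that average dominates $\Pi$ on every cut of every cost. This proves optimality.

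It remains to evaluate the maximum. If $a\le a'-2$, increasing $a$ by one multiplies the numerator of $r_{pq}$ by $a'/(a+1)$, and the denominator by at most $(a+2)/(a+1)$. So $r_{pq}$ does not decrease. By symmetry, we may assume $|a-a'|\le1$ and $|b-b'|\le1$.

Since $(p+1)\binom p{\lfloor p/2\rfloor}=2^p\gamma_{\lfloor p/2\rfloor}$, the numerator is then $2^{n-2}\gamma_{\lfloor p/2\rfloor}\gamma_{\lfloor q/2\rfloor}$. The denominator is $\lfloor n^2/4\rfloor$ unless $p$ and $q$ are both odd, in which case it is at least $n^2/4-1$.

In that exceptional case, $n\ge4$. Assume $p\ge q$ and pass to $(p-1,q+1)$. The numerator grows by the factor
$$\frac{q+2}{q+1}\ge1+\frac2n\ge\frac{n^2}{n^2-4},$$
so the exceptional case can be discarded.

In the other cases $\lfloor p/2\rfloor+\lfloor q/2\rfloor=h$, and every such split of $h$ occurs. The ratios $\gamma_t/\gamma_{t-1}$ decrease, so the balanced split is best. Finally, $\gamma_t=(2t+1)\binom{2t}t4^{-t}\sim2\sqrt{t/\pi}$ gives the asymptotic formula. ∎

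### B.4 Proof of Lemma 3

We use the standard comparison of trace and rank. Let $E$ be the subspace and $\varepsilon=d/(N-d)$. Suppose that, for every $i$, the compact convex set $\{v:v_i=1,\ |v_j|\le\varepsilon\text{ for }j\ne i\}$ misses $E$.

Strict separation gives vectors $y^i\in E^\perp$ with $y^i_i=1$ and $\sum_{j\ne i}|y^i_j|<1/\varepsilon$. The matrix with these rows has trace $N$ and rank at most $d$. By the row sums, all its eigenvalues have modulus less than $1+1/\varepsilon=N/d$. This is a contradiction. ∎

### B.5 Proof of Theorem 2

For a nontrivial cut $(A,B)$, let $\delta_A$ be the indicator of $\{A,B\}$. These functions form the coordinate basis of $\mathcal W_n$. We use two facts:
$$\delta_A+\kappa_A+\kappa_B\in\mathcal S_n,\qquad v+2\sigma\kappa_V\in\mathcal S_n\ \text{ whenever }v\in\mathcal W_n,\ \|v\|_\infty\le\sigma.\tag{11}$$
For the first, suppose $i\in A$ and $j\in B$. Neither $T$ nor $T\cup\{i,j\}$ equals $A$ or $B$, so $\Delta_{ij}\delta_A(T)\ge0$. For all other pairs, $\Delta_{ij}\delta_A\ge-2$. The second fact follows from $\Delta_{ij}v\ge-4\sigma$.

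**Lower bound.** The claim is trivial if $d\ge N$. Otherwise, let $\varepsilon=d/(N-d)$. Lemma 3 gives $\delta_A+v\in\ker\Lambda$ with $v(A)=0$ and $\|v\|_\infty\le\varepsilon$. By (11), the functions
$$w_0=\kappa_A+\kappa_B+2\varepsilon\kappa_V,\qquad w_1=w_0+\delta_A+v$$
are costs. They have the same sketch, so $w_1(A)\le\beta w_0(A)$. Now $w_1(A)=w_0(A)+1$ and $w_0(A)\le\varepsilon n^2/2$. Hence
$$\beta\ge1+\frac{2(N-d)}{n^2d}\ge\frac{2N}{n^2d}.$$

**Upper bound.** For each pair $\{i,j\}$, fix an $s$-element set $K\supseteq\{i,j\}$. Join $i$ to $j$ by a path with its own auxiliary vertices. The path has one edge for each of the $2^{s-2}$ sets $X\subset K$ with $i\in X$ and $j\notin X$, of weight
$$y_X(w)=\frac12\sum_{R\subseteq V\setminus K}I(X;K\setminus X\mid R).$$
If $A$ separates $i$ from $j$, this path contributes $\min_Xy_X(w)$ to $\widehat w(A)$. Otherwise it contributes zero.

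By (4), $y_X(w)\ge\frac12\Delta_{ij}w(T)$ for every $X$ and $T$. Summing over the separated pairs and using (3) gives $\widehat w(A)\ge w(A)$.

Conversely, let $X$ be whichever of $K\cap A$ and $K\setminus A$ contains $i$. By (4), each term $I(X;K\setminus X\mid R)$ is at most $2w(A)$, so $y_X(w)\le2^{n-s}w(A)$. At most $\lfloor n^2/4\rfloor$ pairs are separated. ∎

### B.6 Proof of Theorem 3

**Lower bound.** Put $\sigma=3\sqrt n$ and $\tau=2\beta\sigma n^2$. Independently draw a uniform nontrivial cut $(A,B)$, a uniform bit $b$, and a standard Gaussian vector $\xi\in\mathcal W_n\cong\mathbb R^N$. Let
$$w=\tau(\kappa_A+\kappa_B+b\,\delta_A)+2\sigma\kappa_V+\xi.$$
With probability at least $1-2^ne^{-9n/2}>0.999$, we have $\|\xi\|_\infty\le\sigma$. On this event, $w$ is a cost by (11). Moreover, $w(A)\le\sigma n^2$ if $b=0$, and $w(A)\ge\tau$ if $b=1$. Testing whether $\widehat w(A)\ge\tau$ therefore recovers $b$ with probability greater than $5/8$.

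Condition on $A$ and on the randomness of the sketch. Let $P$ be the orthogonal projection onto the row space of $\Lambda$. By Pinsker's inequality, the two Gaussian laws of $\Lambda w$ have total variation distance at most $\tau\|P\delta_A\|_2/2$.

The success probability above forces the expected distance to be at least $1/4$. On the other hand, $\mathbb E\|P\delta_A\|_2^2\le d/N$. Thus $\tau\sqrt{d/N}\ge1/2$, which is the stated bound.

**Upper bound.** For each pair, divide the vector $(\Delta_{ij}w(T))_T$ into $2^{s-2}$ blocks of length $2^{n-s}$. For a fixed vector $x$, $t$ Gaussian measurements give an estimate in $[\|x\|_2,2\|x\|_2]$ with failure probability at most $2e^{-ct}$, where $c>0$ is absolute [6]. With $t=O(n)$ measurements per block, all estimates are correct with probability at least $2/3$.

Let $g_{ij}$ be half the largest estimate for the pair $\{i,j\}$. Then
$$\tfrac12\max_T\Delta_{ij}w(T)\le g_{ij}\le2^{(n-s)/2}\max_T\Delta_{ij}w(T).$$
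By (3) and (4), $w(A)\le\operatorname{cut}_g(A)\le\frac{n^2}2\,2^{(n-s)/2}w(A)$ for every $A$. ∎

### B.7 Proof of Lemma 4

Take a Gomory–Hu tree of $f$. Consider the $t$ classes that meet $X$ and do not contain the root. From the $i$-th class choose $v_i\in X$, and let $R_i$ be the subtree rooted at the top of that class. Then $f(R_i)<\ell$.

The sets $R_i$ form a laminar family, which we order by increasing size. Let $B_i$ be $R_i$ with all smaller members removed. The sets $B_i$ are disjoint, and $v_i$ is the only chosen element in $B_i$.

Let $U$ consist of those $v_i$ for which $R_i$ has even depth in the laminar family. Apply (7) with marks $v_i$. When $R_i$ is processed, each of its children in the family has been moved entirely to the side of its own mark. That side is opposite to $v_i$. Thus $v_i\in H_i\subseteq B_i$, and
$$\sum_i\big(f(H_i)-f(R_i)\big)\le f(U)\le M.$$
Next apply (8) to the disjoint sets $H_i$ and the set $\{v_1,\dots,v_t\}\subseteq X$. This gives $\sum_i(f(v_i)-f(H_i))\le M$.

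Add the two inequalities. Since $f(v_i)-f(R_i)\ge1$ for each $i$, we get $t\le2M$. ∎

### B.8 Proof of Lemma 5

Set
$$M=7L^3,\qquad k=LM^3,\qquad K=Lk,\qquad m_0=kK\,2^K2^{2^K}.$$
Write $\alpha(S)=\sum_{v\in S}f(v)$, so that $f(S)\le\alpha(S)$. The *mass* of $S$ is $|S|+\alpha(S)$, and the total mass is at most $3Lm$. Call $U$ *cheap* if $f(U)\le L$. All $O(\cdot)$ constants below are absolute.

**Step 1: parts.** Start with the single part $\Omega$. As long as some cheap set divides some part into two pieces of mass at least $k$, split that part. The process ends with at most $3Lm/k$ parts $Q$. By (5),
$$\sum_Qf(Q)\le6L^2m/k.\tag{12}$$
A part is *large* if its mass exceeds $K$, and *small* otherwise. There are at most $3m/k$ large parts.

**Step 2: atoms.** Initially, the atoms are the small parts. As long as some cheap set splits at least $m/K$ atoms, refine all atoms by it. There are never more than $m$ atoms, so at most $K$ cheap sets are used. At the end, every cheap set splits fewer than $m/K$ atoms.

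Let $\mathcal Z$ be the Boolean algebra generated by the sets used in this step. It has at most $2^{2^K}$ members, and each has value at most $2^KKL$ by subadditivity. The unions of atoms in a small part $Q$ are exactly the sets $Q\cap Z$ with $Z\in\mathcal Z$. Let $b_Q$ be the largest value of $f$ on these sets. By (8), (12) and $m\ge m_0$,
$$\sum_{Q\text{ small}}b_Q\le\sum_Qf(Q)+\sum_{Z\in\mathcal Z}f(Z)\le7L^2m/k.$$
Call a small part *good* if $b_Q\le M$, and *bad* otherwise. The bad parts have total mass at most $K\cdot7L^2m/(kM)=m$.

**Step 3: groups.** Fix a good part $Q$. Contract its atoms, leaving $\Omega\setminus Q$ uncontracted. For each *level* $\ell\in\{1,\dots,M\}$, take the atoms $P\subseteq Q$ that meet $Y$ and satisfy $f(P)\ge\ell+1$. Partition them into *groups* according to the $\ell$-linked classes of the contracted cost.

By Lemma 4, there are at most $2M+1\le3M$ groups per level. Over all parts and levels, the number of groups is at most
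$$(3Lm/k)\cdot3M^2=9m/M.\tag{13}$$
An atom $P$ of a good part that meets $Y$ belongs to at least $f(P)-2$ and at most $f(P)$ groups. Choose a representative of each atom, in $Y$ whenever the atom meets $Y$.

**Step 4: a graph on $\Omega$.** A *spoke* at $v$ is an edge from $v$ to $o$. Loops are discarded and parallel edges are added.

- In a large part $Q$ with $\alpha(Q)>0$, give each pair $u,v$ weight $2f(u)f(v)/\alpha(Q)$. Give each $v$ a spoke of weight $2f(Q)f(v)/\alpha(Q)$.
- In a bad part, give each $v$ a spoke of weight $f(v)$.
- In a good part, join each $v$ to the representative of its atom by an *inner edge* of weight $f(v)$. Give the representative of each atom $P$ a spoke of weight $2$, increased by $f(P)$ if $P$ misses $Y$.
- For each group $G$ with $|G|\ge2M$, place a clique with edge weights $1/(|G|-M)$ on its representatives. For each smaller group, add a unit spoke at each of its representatives.

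The spokes have total weight $O(m)$. For large parts this follows from (12), for bad parts from their total mass, and for small groups from (13). For atoms missing $Y$, use $f(P)\le|P|$.

The other edges belonging to $Q$ have total weight at most $2\alpha(Q)$. Indeed, the pairs of a large part weigh at most $\alpha(Q)$, and so do the inner edges of a good part. The clique on $G$ weighs at most $|G|$, and each atom $P$ lies in at most $\alpha(P)$ groups. This proves property 2.

**Step 5: no cut is underestimated.** Let $o\notin A$. The edges belonging to $Q$ lie within $Q\cup\{o\}$, and $f(A)\le\sum_Qf(A\cap Q)$. So it suffices to treat $A\subseteq Q$. Bad parts, and parts with $\alpha(Q)=0$, are immediate.

Suppose $Q$ is large. If $\alpha(A)\le\alpha(Q)/2$, the pairs contribute at least $\alpha(A)\ge f(A)$. Otherwise the pairs contribute at least $\alpha(Q\setminus A)$ and the spokes at least $f(Q)$. This suffices because $f(A)\le f(Q)+\alpha(Q\setminus A)$.

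Suppose $Q$ is good. Let $A'$ be the union of the atoms whose representatives lie in $A$. The inner edges contribute $\alpha(A\triangle A')$, and $f(A)\le f(A')+\alpha(A\triangle A')$. It remains to pay for $f(A')$.

- If $A'$ contains at least $M$ atoms, their spokes contribute at least $2M\ge f(A')$.
- Otherwise, a group with $t<M$ members in $A'$ contributes at least $t$. For a clique, this is because $t(|G|-t)/(|G|-M)\ge t$. Together with its own spoke, each atom $P\subseteq A'$ therefore accounts for at least $f(P)$. These values sum to at least $f(A')$.

**Step 6: cheap cuts.** Let $U$ be cheap. The spokes contribute $O(m)$.

In a large part, one side of $U$ has mass less than $k$. The pairs therefore contribute at most $2\min\{\alpha(Q\cap U),\alpha(Q\setminus U)\}\le2k$. Over all large parts, this is at most $6m$.

There are fewer than $m/K$ good parts in which $U$ splits an atom. Each contributes at most $2K$ apart from spokes, for a total of at most $2m$.

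In the remaining good parts, no inner edge is cut, and a group at level $\ell$ is split only if $\ell\le f(U)$. The clique on $G$ contributes at most
$$\frac{|G|^2}{4(|G|-M)}\le\frac{|G|}4+\frac M2.$$
At any one level, the groups of all parts have total size at most $|Y|$. By (13), these cliques contribute at most $|Y|f(U)/4+O(m)$.

**Step 7: restriction to $Y$.** Move every endpoint outside $Y$ to $o$. This preserves the cut of every $A\subseteq Y\setminus\{o\}$, so Step 5 gives property 1. It does not increase the total weight.

Finally, the affected edges have total weight $O(m)$. This was shown for spokes. A vertex outside $Y$ meets pairs of a large part of total weight at most $2$. An affected inner edge has weight at most $1$, by the choice of representatives. The group cliques already lie in $Y$. Hence Step 6 gives property 3. ∎

### B.9 Proof of Theorem 4

**Lower bound.** Let $w=1$ on all nontrivial sets. The singleton constraints force the sum of the edge weights to be at least $n/2$. A uniformly random set of size $\lfloor n/2\rfloor$ separates each pair with the same probability, which exceeds $1/2$. Some cut therefore has weight at least $n/4$.

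**The construction.** Fix a cost $w$ with Gomory–Hu tree $\Gamma$. Fix an integer $t\ge1$, let $L=2^t$, and take $m_0$ from Lemma 5. For a shift $j\in\{0,\dots,t-1\}$, put $\theta_s=2^jL^s$ for $s\in\mathbb Z$. An *$s$-class* is a class of $\theta_s$-linked vertices, and it is represented by its top.

For an $s$-class $X$, define the following objects.

- $Y_X$ is the set of $(s+1)$-classes inside $X$, and $o_X\in Y_X$ is the one containing the top of $X$.
- $\Omega_X$ is the partition of $V$ into the members of $Y_X$ and the components of $\Gamma-X$. We call the latter *branches*.
- $f_X$ is the contraction of $w/\theta_s$ to $\Omega_X$, and $m_X=|\Omega_X|$.

Contract $\Gamma$ to $\Omega_X$ and divide its weights by $\theta_s$. The resulting tree has all weights below $L$. Each branch is a leaf attached by an edge of weight below $1$. By (6), $\sum_vf_X(v)\le2Lm_X$, and $f_X\le1$ on branches. For each $s$, we also have $\sum_Xm_X\le3n$ and $\sum_X|Y_X|\le n$.

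If $m_X\ge m_0$, let $g_X$ be the graph on $Y_X$ given by Lemma 5. If $m_X<m_0$, let $g_X$ be the contracted tree with every branch moved to $o_X$. In both cases $g_X$ has properties 1 and 2 of Lemma 5, in the second case by (6).

Place each $\theta_sg_X$ on the tops of the classes in $Y_X$, and let $g^j$ be the sum of these graphs. Only finitely many of them have edges.

**No cut is underestimated.** Fix $S\subseteq V$. Let $S_s$ be the union of the $s$-classes whose tops lie in $S$. For large $s$, we have $S_s=S$. For very negative $s$, the set $S_s$ cuts only tree edges of weight zero, so $w(S_s)=0$.

For an $s$-class $X$, let $A_X\subseteq Y_X\setminus\{o_X\}$ consist of the classes whose tops are separated by $S$ from the top of $X$. Then $S_{s+1}\triangle S_s$ is the union of all these classes, as $X$ ranges over the $s$-classes. Subadditivity and property 1 give
$$w(S)\le\sum_s\sum_X\theta_sf_X(A_X)\le\sum_s\sum_X\theta_s\operatorname{cut}_{g_X}(A_X)=\operatorname{cut}_{g^j}(S).$$

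**The overestimate.** If $w(U)=0$, then $U$ splits no class and cuts no edge. Otherwise, choose $s$ so that $x=w(U)/\theta_s\in[1,L)$. The set $U$ splits no class at a scale above $s$, so those scales contribute nothing. By property 2, the scales below $s$ have total weight at most
$$\sum_{s'<s}3CLn\,\theta_{s'}\le6Cn\,\theta_s.$$
At scale $s$, there are two cases.

*First case: $m_X\ge m_0$.* Apply (7) to the branches of $X$. In each branch, mark the endpoint of the tree edge that attaches it to $X$. Each $H_i$ separates the ends of that edge, so $w(H_i)\ge w(R_i)$. We obtain a set $U'$ that agrees with $U$ on $X$, splits no branch, and has $w(U')\le w(U)$. Thus $U'$ is a union of members of $\Omega_X$ with $f_X(U')\le x$. By property 3, $g_X$ contributes at most $|Y_X|x/4+Cm_X$.

*Second case: $m_X<m_0$.* Let $x_X\theta_s$ be the largest weight of a tree edge inside $X$ that is cut by $U$, or zero if there is none. Every cut edge of $g_X$ has weight at most $\max\{1,x_X\}$. So $g_X$ contributes at most $m_X+m_0(x_X-1)^+$.

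We claim that $\sum_X(x_X-1)^+\le2x$. The root class has $x_X\le x$. For each other class with $x_X>1$, let $R_X$ be the subtree rooted at its top, so that $w(R_X)<\theta_s$. Apply (7) to these sets in order of increasing size, marking the tops. When $R_X$ is processed, no vertex of $X$ has been moved. The corresponding set $H_X$ therefore separates the ends of a tree edge of weight $x_X\theta_s$, so $w(H_X)\ge x_X\theta_s$. Hence the sum of $x_X-1$ over these classes is at most $x$, which proves the claim.

Adding all contributions,
$$\operatorname{cut}_{g^j}(U)\le\theta_s\Big(\frac{nx}4+2m_0x+9Cn\Big)=w(U)\Big(\frac n4+2m_0+\frac{9Cn}x\Big).$$

**Averaging the shifts.** As in the shifting technique of [12], let $g=\frac1t\sum_jg^j$. This graph still satisfies $\operatorname{cut}_g\ge w$. As $j$ varies, $x$ takes the values $x_0,2x_0,\dots,2^{t-1}x_0$ for some $x_0\in[1,2)$. The average of $1/x$ is thus at most $2/t$, and
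$$\beta_n^*\le\frac n4+2m_0+\frac{18Cn}t.$$
For large $n$, take $t=\lfloor\frac1{12}\log_2\log_2\log_2n\rfloor$. Then $L^{11}=o(\log\log n)$, so $m_0=n^{o(1)}$, and the theorem follows. ∎
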